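# Limits of efficient tests for alterations with complementary functional association in cancer

Claude

*Autonomous unpublished manuscript*

## Abstract

The method UNCOVER looks for at most $k$ genes whose alterations are mutually exclusive and associated with a target profile. It solves an NP-hard problem and assesses the optimum by permuting the target. We ask how small the resulting $p$-value can be on a dataset where a cheaper valid test finds nothing. Let $N$ be the size of the alteration matrix, and say that a test has *threshold* $t$ if it rejects whenever this $p$-value is at most $N^{-t}$.

We consider arbitrary matrices in which each gene is altered in at most half of the samples. For balanced binary targets we give a test, quadratic in the number of genes, with threshold $O(k^{3/2})$. The permutation test based on UNCOVER's greedy algorithm has threshold $\Omega(k^3)$. When overlaps on positive samples are forbidden, our test has threshold $O(k^{4/3})$, and under the planted clique conjecture no polynomial-time test improves on this by more than a factor $O(\log k)$. Both upper bounds extend, with an additional term $O(k\log N)$, to bounded quantitative targets whose mean absolute value is bounded below.

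For binary targets, UNCOVER's default penalty and sufficiently frequent alterations, we also determine the best threshold of tests that use interactions among at most $r$ genes. It is $\Theta(k^2)$ for $r=1$ and $\Theta(k^{3/2}/r)$ for $2\le r\le c\sqrt k$. For the default penalty, the best polynomial-time exponent is at most $3/2$ and, under the same conjecture, at least $1$. We do not close this last gap.

## Introduction

Different tumours often disrupt the same function through different genes. Each gene then accounts for few samples, and its association with a phenotype may be too weak to detect. This is the main argument for testing sets of genes rather than single genes.

Sarto Basso, Hochbaum and Vandin [1] formalized the search for such a set as the Target Associated $k$-Set problem and proved it NP-hard. Their tool UNCOVER solves it exactly by integer linear programming (ILP), or approximately by a greedy algorithm. The chosen algorithm is then run again on permuted targets to obtain a $p$-value. Both choices give valid tests, and the analysis in [1] compares the two algorithms by the quality of their solutions.

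When many targets are screened, the first output of interest is whether a target is significant at all. Hardness of optimization does not settle the cost of this decision, since a fast test may recognize an association without finding the best set. We therefore ask: *how significant can the exact test be on a dataset where a fast test does not reject?*

### Related work

The objective of [1] extends the score of Dendrix [2], and addresses the same biological task as REVEALER [3]. Work on significant pattern mining accelerates permutation tests by pruning the search [4]. Arias-Castro et al. [5] show that calibrating a scan statistic by permutation loses little power. Addario-Berry et al. [6] study detection over combinatorial classes. Gaps between efficient and unrestricted tests are known for sparse principal components, by the planted clique reduction of Berthet and Rigollet [7], and have recently been studied for testing problems on graphs [8].

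The power analyses in [5–8] assume a model for the alternative. Our guarantees hold dataset by dataset. Comparing tests through logarithms of $p$-values goes back to Bahadur [9]. We are not aware of an earlier comparison of this kind for the problem of [1].

The closest technical precedent is the approximate inclusion–exclusion theorem of Linial and Nisan [10]. It states that, for $r=O(\sqrt k)$, intersections of at most $r$ out of $k$ sets determine the size of their union within a factor $\Theta(k/r^2)$. We use their polynomial method, and a rescaled form of Špalek's dual polynomial for OR [11].

### Our contribution

Our contribution has four parts. First, we give a test based on genes, pairs of genes and one precomputed set of samples, and bound the significance it can miss (Theorem 1). Second, we show that the greedy permutation test can miss much more (Proposition 3). Third, for binary targets and frequent alterations, we find the optimal threshold of tests of interaction order up to $c\sqrt k$ (Theorem 2). Fourth, assuming the planted clique conjecture, we prove lower bounds for all polynomial-time tests, which are tight up to a logarithm when overlaps on positive samples are forbidden (Theorem 3).

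The results are asymptotic in $k$. We have not optimized constants, and we report no experiments.

## Materials and methods

This section defines the problem and the measure by which we compare tests, and then presents our test.

### Computational problem

There are $m$ samples and $n\ge2$ genes. Put $N=mn$ and $L=10\ln N$. Gene $g$ is altered in a set $A_g$ of $a_g$ samples. We assume throughout that $a_g\le m/2$ and $k\ge2$.

The target $w$ satisfies
$$\sum_j w_j=0,\qquad |w_j|\le1,\qquad \frac1m\sum_j|w_j|\ge\eta$$
for a fixed $\eta>0$. Implicit constants may depend on $\eta$. The target is *binary* if all $w_j=\pm1$, in which case $\eta=1$. Let $P=\{j:w_j>0\}$ and $\gamma=|P|/m$, so that $\eta/2\le\gamma\le1-\eta/2$. Let $\theta\ge1/m$ be the fraction of samples that carry the rarest target value. We write $w(U)=\sum_{j\in U}w_j$.

For a set $S$ of genes, let $c_S(j)$ be the number of its genes altered in sample $j$, and put
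$$a(S)=\sum_{g\in S}a_g,\qquad \omega(S)=\sum_j(c_S(j)-1)_+,\qquad \omega_+(S)=\sum_{j\in P}(c_S(j)-1)_+ .$$
A covered sample contributes $w_j$ to the weight of $S$, and each further covering of it is penalized. The penalty is $|w_j|$ if $w_j\le0$, and a number $\rho\ge\eta/2$ if $w_j>0$. Thus the weight is
$$W_w(S)=\sum_{g\in S}w(A_g)-\sum_{j\in P}(w_j+\rho)(c_S(j)-1)_+ . \tag{1}$$
Let $\mathrm{OPT}(w)\ge0$ be its maximum over $|S|\le k$.

The problem of [1] allows any positive penalties. Two choices are of particular interest.

* The **default** penalty, used by UNCOVER, takes $\rho$ to be the mean of the positive target values. For binary targets $\rho=1$, and $W_w(S)=\sum_{g\in S}w(A_g)-2\omega_+(S)$.
* The **strict** penalty takes $\rho=m$. Any set with $\omega_+(S)>0$ then has negative weight, so optimal sets are mutually exclusive on the positive samples.

### Statistical significance

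Let $v$ be a uniformly random permutation of $w$, with penalties following the values. The exact $p$-value, which the ILP version of UNCOVER estimates by sampling, is
$$p=\Pr[\mathrm{OPT}(v)\ge\mathrm{OPT}(w)].$$
We write $\Lambda=\ln(1/p)$.

A *test* is a possibly randomized procedure that accepts or rejects a dataset. It is *valid* if, for every matrix and target, it rejects the permuted target $v$ with probability at most $0.05$. It has *threshold* $t$ on a family of datasets if it rejects, with probability at least $1/2$, every dataset of the family with $p\le N^{-t}$. Smaller thresholds are better.

We use four standard facts.

**(A)** (Hoeffding [12].) For independent uniform signs $v_j$ and $x>0$, $\Pr[\sum y_jv_j\ge x]\le\exp(-x^2/(2\sum y_j^2))$. A sum of $u$ values drawn without replacement from a population in an interval of length $\lambda$ deviates from its mean by $x$, in a given direction, with probability at most $\exp(-2x^2/(u\lambda^2))$.

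**(B)** A permuted binary target is a vector of independent signs conditioned on having sum zero. Hence the probability of any event is at most $m+1$ times its probability under independent signs.

**(C)** For integers $0\le h\le u$,
$$\Pr[\mathrm{Bin}(u,\gamma)=h]\ge\frac1{u+1}\exp\Big(-\frac{(h-\gamma u)^2}{u\gamma(1-\gamma)}\Big).$$
This is the method-of-types bound, with relative entropy bounded by $\chi^2$.

**(D)** A sum of $d$ independent signs is at least $\sqrt{d\ln d}$ with probability $d^{-1/2+o(1)}$.

### A test based on pairs of genes

Let $C_0=C_0(\eta)\ge1$ be the constant of Proposition 1 below, and let $\delta=1/(6C_0)$.

> **Algorithm 1.**
> 1. Set $Z=\emptyset$. Scan the genes by non-increasing $a_g$, breaking ties by input order. If $|A_g\cap Z|\le\delta a_g$, *keep* $g$ and add $A_g$ to $Z$. Stop once $k$ genes have been kept.
> 2. Reject if $w(A_g)>\sqrt{La_g}$ for some gene $g$.
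> 3. Reject if $|U\cap P|<\gamma|U|-\sqrt{L|U|}$ for some set $U$ of the form $A_g$, $A_g\cap A_h$ or $A_g\cap Z$.
> 4. Otherwise accept.

**Theorem 1.** *Algorithm 1 is valid and uses $O(mn^2)$ operations. If it accepts, then*
$$\ln(1/p)=O\big((k^{3/2}+k\ln(1/\theta))\ln N\big).$$
*If some optimal set has $\omega_+=0$, as is always the case for the strict penalty, then $k^{3/2}$ can be replaced by $k^{4/3}$. On binary targets the thresholds are therefore $O(k^{3/2})$ and $O(k^{4/3})$.*

To prove this we must show that, when the algorithm accepts, a permuted target reaches $\mathrm{OPT}(w)$ with probability that is not too small. The permuted target need not use the whole optimal set. It can use a fraction of its genes, which overlap less, and give each of them a larger weight. The next two propositions quantify this.

**Proposition 1.** *There is a constant $C_0=C_0(\eta)\ge1$ with the following property. Let $T$ be a set of at most $k$ genes, let $U$ be the samples it covers exactly once, and let $F$ be those it covers at least twice. Suppose that*
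$$\sum_{j\in F}c_T(j)\le D,\qquad Y\ge\max\{\mathrm{OPT}(w),D,1\},\qquad C_0Y\le|U|\le m/2 .$$
*Then $\Lambda=O(Y^2/|U|+D+L)$. If also $Y\ge\rho D$, the term $D$ can be omitted.*

*Proof.* Put $u=|U|$, $f=|F|\le D$, $h=\lceil\gamma u+(2Y+2\sqrt u)/\eta\rceil$ and $s=h-\gamma u$. For $C_0$ large we have $s+f\le\eta u/4$. Hence $h\le u$, and the set $V$ of samples outside $U\cup F$ has size at least $m/4$.

Consider the event that $v$ has exactly $h$ positive values in $U$ and none in $F$. It requires $\gamma m-h$ positive values in $V$. This number differs from $\gamma|V|$ by at most $s+f\le\eta|V|/2$, so it lies between $0$ and $|V|$. The positions of the positive values are distributed as independent coins of bias $\gamma$, conditioned on their total. By (C), the event has probability at least
$$(m+1)^{-2}(1-\gamma)^f\exp\big(-O(s^2/u+(s+f)^2/m)\big)=\exp\big(-O(Y^2/u+D+L)\big).$$

Condition on any positions of the positive values that satisfy the event. Let $\mu_+$ and $-\mu_-$ be the means of the positive and of the nonpositive values of $w$. Since $\gamma\mu_+=(1-\gamma)\mu_-\ge\eta/2$, the conditional mean of $v(U)$ is
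$$\mu_+h-\mu_-(u-h)=(\mu_++\mu_-)s\ge2Y+2\sqrt u .$$
Its conditional variance is at most $u$, as it is the sum of two independent samples without replacement. By Chebyshev's inequality, $v(U)\ge2Y$ with probability at least $3/4$. The samples of $F$ contribute at least $-D$, so in this case $W_v(T)\ge Y\ge\mathrm{OPT}(w)$.

If $Y\ge\rho D$, the samples of $F$ contribute at least $-\max\{1,\rho\}D\ge-Y$ whatever their values. We then impose no condition on $F$, and repeat the argument with $F$ included in $V$ and $f=0$. ∎

For a set $S$ of genes, let $S_q$ contain each gene of $S$ independently with probability $q$.

**Proposition 2.** *Let $|S|\le k$, $0<q\le1$ and $\mathbf E\,\omega(S_q)\le D$, with $D>0$. Suppose that*
$$Y\ge\max\{\mathrm{OPT}(w),D,1\},\qquad (C_0+1)Y\le B\le\tfrac14\min\{q\,a(S),m\}.$$
*Then $\Lambda=O(Y^2/B+D+L)$. If also $Y\ge\rho D$, the term $D$ can be omitted.*

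*Proof.* Let $\lambda=2B/D$, and let $T'\subseteq S$ maximize $a(T')-\lambda\omega(T')$. The expectation of this quantity for $S_q$ is at least $2B$, so $a(T')\ge2B$. Removing a gene cannot increase the quantity. Hence each $g\in T'$ shares at most $a_g/\lambda$ samples with the other genes of $T'$.

If some $g\in T'$ has $a_g\ge B$, take $T=\{g\}$. Otherwise take $T\subseteq T'$ with $B\le a(T)\le2B$. In both cases $\sum_{j\in F}c_T(j)\le2B/\lambda=D$ and $B-D\le|U|\le m/2$. Since $B-D\ge\max\{C_0Y,B/2\}$, Proposition 1 applies. ∎

*Proof of Theorem 1.* The running time is immediate. There are at most $2n^2$ checks, on sets that depend only on the matrix. By (A), each rejects a permuted target with probability at most $e^{-L/2}=N^{-5}$. As $N\ge4$, the test is valid.

Suppose that the algorithm accepts. Let $S$ be optimal, write $\omega_+=\omega_+(S)$, and put
$$X=\sum_{g\in S}\sqrt{La_g},\qquad Y=X+kL .$$
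Let $\tau=k^{1/3}$ if $\omega_+=0$, and $\tau=k^{1/2}$ otherwise. We prove that $\Lambda=O(kL(\tau+\ln(1/\theta)))$.

By (1), Step 2 and the Cauchy–Schwarz inequality,
$$\mathrm{OPT}(w)+\rho\,\omega_+\le X,\qquad X^2\le kL\,a(S). \tag{2}$$
In particular $\omega_+\le2X/\eta$. Since $\sqrt{L|U|}\le\gamma|U|/2+L/(2\gamma)$, every set $U$ of Step 3 satisfies
$$|U|\le\kappa(|U\cap P|+L),\qquad \kappa=4/\eta^2. \tag{3}$$
Summing (3) over the sets $A_g$ with $g\in S$ gives
$$a(S)\le\kappa(m+\omega_++kL)\le C_1(m+Y)$$
for a constant $C_1\ge1$. We distinguish three cases, using sufficiently large constants $C_2$ and $C_3$.

*Case 1: $a(S)\le C_2Y$.* By (2), $X^2\le C_2kL(X+kL)$. Hence $X=O(kL)$ and $a(S)=O(kL)$. The permuted target agrees with $w$ on any given $f$ samples with probability at least $(\theta/e)^f$, because $M(M-1)\cdots(M-i+1)\ge(M/e)^i$ for $i\le M$. Agreement on the samples covered by $S$ gives $W_v(S)=\mathrm{OPT}(w)$. Thus $\Lambda=O(kL\ln(e/\theta))$.

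In the other cases $a(S)>C_2Y$. Taking $C_2\ge12C_0C_1$, we obtain $a(S)\le2C_1m$ and $m\ge6C_0Y$.

*Case 2: $a(S)>C_2Y$ and $X\le C_3k\tau L$.* Let $T_0$ be the set of kept genes. Every scanned gene satisfies $|A_g\cap Z|\ge\delta a_g$. If some genes were not scanned, then $k$ genes were kept, each at least as large as any unscanned gene. By (3),
$$a(S)\le a(T_0)+\frac1\delta\sum_{g\in S}|A_g\cap Z|\le a(T_0)+\frac\kappa\delta\big(a(T_0)+\omega_++kL\big).$$
For $C_2$ large, this forces $a(T_0)\ge2C_0Y$.

If some gene has $a_g\ge C_0Y$, apply Proposition 1 to that gene alone. Otherwise let $T$ be the shortest initial segment of the kept genes with $a(T)\ge2C_0Y$. Then $a(T)\le3C_0Y\le m/2$, and
$$\sum_{j\in F}c_T(j)\le2\omega(T)\le2\delta a(T)\le Y .$$
So Proposition 1 applies with $D=Y$. Either way, $\Lambda=O(Y)=O(k\tau L)$.

*Case 3: $a(S)>C_2Y$ and $X>C_3k\tau L$.* Put $q=1/\tau$ and $B=q\,a(S)/(8C_1)$. Then $B\le\frac14\min\{q\,a(S),m\}$, and by (2),
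$$B\ge\frac{X^2}{8C_1k\tau L}\ge\frac{C_3X}{8C_1}. \tag{4}$$
We have $(c-1)_+\le\binom c2\le k(c-1)_+$ for integers $0\le c\le k$. Together with (3), this gives
$$\mathbf E\,\omega(S_q)\le q^2\sum_{\{g,h\}\subseteq S}|A_g\cap A_h|\le\kappa q^2(k\omega_++k^2L)=:D .$$
There are three possibilities.

* If $\omega_+=0$, then $D=\kappa k^{4/3}L=\kappa k\tau L$.
* If $0<\omega_+\le kL$, then $D\le2\kappa kL$.
* If $\omega_+>kL$, then $D\le2\kappa\omega_+$, so $\rho D\le2\kappa X$ by (2).

In each of them $Y'=4\kappa X/\eta$ is at least $\max\{\mathrm{OPT}(w),D,1\}$, and either $D=O(k\tau L)$ or $\rho D\le Y'$. For $C_3$ large, (4) gives $B\ge(C_0+1)Y'$. Proposition 2 and (4) now yield $\Lambda=O(X^2/B+k\tau L)=O(k\tau L)$. ∎

## Results and discussion

We now compare Algorithm 1 with the greedy test, with all tests of bounded order, and with all polynomial-time tests. Targets are binary from here on, and $k$ is larger than an absolute constant. Table 1 collects the results.

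**Table 1. Thresholds on binary targets.** Starred bounds assume the planted clique conjecture.

| Test | Penalty | Threshold |
|---|---|---|
| Greedy permutation test [1] | default | $\Omega(k^3)$ |
| Best of order 1, frequent alterations | default | $\Theta(k^2)$ |
| Best of order $2\le r\le c\sqrt k$, frequent alterations | default | $\Theta(k^{3/2}/r)$ |
| Algorithm 1 | default | $\Theta(k^{3/2})$ |
| Best in polynomial time | default | $O(k^{3/2})$, and not $k^{1-\varepsilon}$ (∗) |
| Best in polynomial time | strict | $O(k^{4/3})$, and not $o(k^{4/3}/\ln k)$ (∗) |

### Comparison with the greedy algorithm

The greedy algorithm of [1] adds, up to $k$ times, the gene of largest marginal weight, provided that this weight is positive. Its permutation test compares the weight found on $w$ with the weights found on permuted targets.

**Proposition 3.** *With the default penalty, the greedy permutation test has threshold $\Omega(k^3)$.*

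The proof is deferred to the Supplementary Material.

### Tests of bounded order

A test has *order $r$* if it sees the target only through the sums $w(\bigcap_{g\in R}A_g)$ with $1\le|R|\le r$. It may use the whole matrix and unlimited time. Examples are likelihood ratio tests in logistic regression with interactions among at most $r$ genes and, for $r=2$, spectral tests on the matrix $(w(A_g\cap A_h))_{g,h}$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Consider binary targets, the default penalty, and matrices with $a_g\ge Ck^2L$ for every gene. The best threshold of a valid test of order $r$ is $\Theta(k^2)$ for $r=1$, and $\Theta(k^{3/2}/r)$ for $2\le r\le c\sqrt k$.*

The proof is deferred to the Supplementary Material. It also shows that the exponent $3/2$ is exact for Algorithm 1.

Passing from genes to pairs therefore gains a factor of order $\sqrt k$, while passing from pairs to any other fixed order gains only a constant. For $r\ge2$ the threshold is $k$ times the square root of the Linial–Nisan factor.

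### Polynomial-time tests

The *planted clique conjecture* (see [7]) concerns two random graphs: $G(\nu,1/2)$, and the same graph with a clique added on $\lfloor\nu^{1/2-\zeta}\rfloor$ random vertices. It asserts that, for each fixed $\zeta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes them with advantage bounded away from zero.

**Theorem 3.** *Assume the planted clique conjecture. Even on binary targets with $N\le k^{O(1)}$, no valid polynomial-time test has*

*(a) threshold $o(k^{4/3}/\ln k)$ for the strict penalty, or*

*(b) threshold $k^{1-\varepsilon}$ for all large $k$ for the default penalty, for any fixed $\varepsilon>0$.*

*Proof.* Both reductions map a graph to a matrix with $m_0=\nu^{\Theta(1)}$ samples carrying signs. When no clique is planted, the signs are independent and uniform given the matrix.

We add unaltered samples to reach $m=2m_0^3$, and give them random signs subject to the total being zero. When no clique is planted, the target is then within total variation distance $O(m_0^2/m)=o(1)$ of a uniformly permuted binary target. A valid test rejects it with probability at most $0.05+o(1)$. It remains to show that a planted clique makes $p$ small with probability $1-o(1)$, since a test with the stated threshold then rejects with probability at least $1/2-o(1)$.

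(a) Plant a clique of size $k=\lfloor\nu^{1/3}\rfloor$. The genes are the vertices. Each pair of vertices gives one sample, altered in these two genes, with value $-1$ for an edge and $+1$ for a non-edge. By (1), a clique $T$ has weight $\sum_{g\in T}w(A_g)$, and every other set has negative weight.

For a planted vertex $g$, the sum $w(A_g)$ equals $-(k-1)$ plus a sum of $\nu-k$ independent signs. These sums are independent for different planted vertices. Each is at least $\sqrt\nu/2$ with probability tending to $\Pr[\mathcal N(0,1)\ge1/2]>0.3$. So with probability $1-o(1)$ at least $k/4$ planted vertices qualify, and $\mathrm{OPT}(w)\ge k\sqrt\nu/8$.

Now give the samples independent signs, and let $\ell=\lceil k^{2/3}\rceil$. The negative samples contain a clique of size $\ell$ with probability at most $\nu^\ell2^{-\binom\ell2}$. A set $T$ of fewer than $\ell$ genes has $\sum_jc_T(j)^2\le2\ell\nu$. By (A), it has $\sum_{g\in T}v(A_g)\ge k\sqrt\nu/8$ with probability at most $e^{-k^2/(256\ell)}$. By (B),
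$$p\le(m+1)\,\nu^\ell\Big(2^{-\binom\ell2}+e^{-k^2/(256\ell)}\Big)=e^{-\Omega(k^{4/3})}.$$
Since $\ln N=O(\ln k)$, this proves (a). Part (b) is proved in the Supplementary Material. ∎

## Conclusion

We have bounded the significance that the exact UNCOVER test can report on data accepted by a fast test. On binary targets, checking genes, pairs and one precomputed set of samples lowers the exponent from at least $3$, for the greedy test, to $3/2$. This is optimal among tests of fixed order. With the strict penalty the exponent is $4/3$, which is optimal among all polynomial-time tests under the planted clique conjecture.

Our test decides significance only, and does not find the optimal gene set. Two questions remain open. The first is the best polynomial-time exponent for the default penalty, which lies in $[1,3/2]$ under the conjecture. The second is whether the term $k\ln(1/\theta)$ is needed for quantitative targets.

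## Supplementary Material

### Proof of Proposition 3

Fix $k$ and let $d\to\infty$ through even integers. Put $\Delta=\sqrt{d\ln d}$, and let $H=(1/2+o(1))k\Delta$ be an even integer.

Take $d$ disjoint genes of size $d$. Give $k$ of them weight $H$, and the others weight $0$. Add a gene $g_0$ consisting of $H/2$ positive samples from each of these $k$ genes, and $kH/2-H-2$ new negative samples. Balance the target with unaltered samples. Then $N=O(d^3)$ and $\mathrm{OPT}(w)\ge kH$.

The greedy algorithm first selects $g_0$, which has weight $H+2$. All marginal weights are then zero, so it stops.

For a permuted target, (A), (B) and (D) show that with probability $1-o(1)$ at least $k$ of the disjoint genes have weight at least $\Delta$, while $g_0$ has weight below $\Delta$. Marginal weights never increase, so the greedy algorithm then obtains at least $k\Delta>H+2$. Hence the greedy $p$-value tends to $1$.

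On the other hand, every set $T$ of at most $k$ genes has $W_v(T)\le\sum_{g\in T}v(A_g)$ and $\sum_jc_T(j)^2\le2kd$. By (A) and (B),
$$p\le(m+1)(d+1)^k\exp\big(-kH^2/(4d)\big)=N^{-\Omega(k^3)}. \qquad ∎$$

### Proof of Theorem 2: upper bounds

For $r=1$, use Step 2 of Algorithm 1 alone. Suppose that it accepts, and let $g$ be a largest gene. Then $\mathrm{OPT}(w)\le Y:=k\sqrt{La_g}$, and $a_g\ge C_0Y$ if $C\ge C_0^2$. Proposition 1 with $T=\{g\}$ gives $\Lambda=O(k^2L)$.

Let $2\le r\le\sqrt k$. For $x=k\sin^2\phi$ with $0\le\phi\le\pi/2$, consider the Fejér kernel
$$f(x)=\Big(\frac{\sin r\phi}{r\sin\phi}\Big)^2=\frac1{r^2}\sum_{i,i'=1}^r\cos\big(2(i-i')\phi\big).$$
Since $\cos2\phi=1-2x/k$, it is a polynomial of degree $r-1$ in $x$, with $f(0)=1$. Let $Q(x)=(x-1)(1-f(x))$. We claim that for integers $0\le x\le k$,
$$\tfrac1{36}(x-1)_+\min\{1,r^2x/k\}\le Q(x)\le(x-1)_+ . \tag{5}$$

The upper bound holds because $0\le f\le1$ and $Q(0)=0$. For the lower bound, if $r\sin\phi\ge\sqrt2$ then $1-f\ge1/2$. Otherwise $r\phi\le\pi/\sqrt2$, and $\sin y\ge y/3$ on $[0,\pi/\sqrt2]$. In that case
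$$1-f=\frac2{r^2}\sum_{i,i'}\sin^2\big((i-i')\phi\big)\ge\frac{(r^2-1)\phi^2}{27}\ge\frac{r^2x}{36k}.$$
This proves (5).

The test performs Step 2 of Algorithm 1, and also rejects if some set $S$ with $2\le|S|\le k$ satisfies
$$\sum_jw_jQ(c_S(j))<-\Big(|S|L\sum_jQ(c_S(j))^2\Big)^{1/2}.$$
It has order $r$, because $Q(c_S(j))$ is a polynomial of degree at most $r$ in the alteration indicators. By (A) and (B), it rejects a permuted target with probability at most $(m+1)\sum_{s\ge1}n^sN^{-5s}<0.05$.

Suppose that it accepts. If $\mathrm{OPT}(w)=0$ then $p=1$. Otherwise take an optimal set $S$ and define $X$ as before, so that (2) holds. The assumption on the $a_g$ gives
$$X\ge|S|^2L,\qquad a(S)\ge\sqrt C\,kX .$$
Also $a(S)\le m$, since $W_w(S)\ge0$ equals twice the number of covered positive samples minus $a(S)$.

Let $\Sigma=\sum_jQ(c_S(j))$, and let $\Sigma_+$ be the same sum over $P$. By (5), $Q(c_S(j))\le|S|$ and $\Sigma_+\le\omega_+(S)\le X$. Acceptance gives
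$$\Sigma-2\Sigma_+\le\sqrt{|S|^2L\,\Sigma}\le(\Sigma+|S|^2L)/2 ,$$
and therefore $\Sigma\le5X$.

Put $q=r/\sqrt k$. A sample covered $x\ge1$ times by $S$ contributes at most $\min\{x-1,q^2\binom x2\}\le36Q(x)$ to $\mathbf E\,\omega(S_q)$. For $C$ large we may thus apply Proposition 2 with $Y=D=180X$ and $B=q\,a(S)/4$. By (2),
$$\Lambda=O(X^2/B+L)=O(kL/q)=O(k^{3/2}L/r). \qquad ∎$$

### Proof of Theorem 2: lower bounds

We modify a permuted target so that the optimum becomes large while no sum of order $r$ changes.

**A perturbation invisible at order $r$.** We need a rational function $\varphi$ on the subsets of $[k]$ such that
$$\sum_{I\supseteq R}\varphi(I)=0\qquad\text{whenever }0\le|R|\le r. \tag{6}$$
For $r=1$, take $\varphi([k])=-1$, $\varphi(\{i\})=1$ for each $i$, $\varphi(\emptyset)=1-k$, and $\varphi=0$ elsewhere.

For $2\le r\le\sqrt k/2$, we construct $\varphi$ so that, in addition,
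$$\varphi(I)=-1\ \text{ for }|I|=2,\qquad \sum_{|I|\ge3}|I|\,|\varphi(I)|\le12kr^2 . \tag{7}$$
Adapting [11], let $h=\lfloor k/r^2\rfloor\ge4$ and $\Xi=\{0,1,2\}\cup\{hi^2:1\le i\le r\}$. For $x\in\Xi$, let $\Phi(x)$ be proportional to $1/\prod_{y\in\Xi\setminus\{x\}}(x-y)$, normalized by $\Phi(2)=-\binom k2$. Put $\Phi=0$ elsewhere, and $\varphi(I)=\Phi(|I|)/\binom k{|I|}$.

The sum in (6) equals $\sum_x\Phi(x)\binom x{|R|}/\binom k{|R|}$. It vanishes because a divided difference on $r+3$ nodes annihilates polynomials of degree at most $r+1$.

At $x=2$, the product has absolute value at most $2h^r(r!)^2$. At $x=hi^2$, its absolute value is
$$\tfrac12(x-1)(x-2)\,h^r(r-i)!\,(r+i)!\ge\tfrac3{16}x^2h^r(r!)^2 .$$
Hence $|\Phi(x)|\le16k^2/(3x^2)$ at these nodes, and $\sum_{x\ge3}x|\Phi(x)|\le9k^2/h\le12kr^2$. This proves (7).

**The matrix.** Fix $k$ and $r$, and let $d\to\infty$ through even integers. Put $\Delta=\sqrt{d\ln d}$. Let $\beta=k^2$ if $r=1$, and $\beta=1/(50r^2)$ otherwise. Choose $b=(\beta+o(1))\Delta$ so that every $b\varphi(I)$ is an even integer.

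There are $k$ classes of $d$ genes each. Each gene $g$ has a private block $J_g$ of $d$ samples. For each $I\subseteq[k]$ there is a block $J_I$ of $b|\varphi(I)|$ samples, altered in exactly those genes whose class lies in $I$. For large $d$ we have $N\le d^4$ and $Ck^2L\le a_g\le m/2$.

**The target.** Call a binary target $v$ *good* if every class contains a gene with $v(J_g)\ge\Delta$, and $|v(J_I)|\le b^{2/3}$ for all $I$. By (A), (B) and (D), a permuted target is good with probability $1-o(1)$. A valid test therefore rejects some good $v$ with probability less than $1/2$. Fix such a $v$.

Choose $b'=b-O(b^{2/3})$ so that every $b'\varphi(I)$ is an even integer and $(b-b')|\varphi(I)|\ge b^{2/3}$ whenever $\varphi(I)\ne0$. We can then change signs inside the blocks $J_I$ to obtain a target $w$ with
$$w(J_I)=v(J_I)+b'\varphi(I)\qquad\text{for all }I.$$
By (6), $w$ has sum zero and has the same sum as $v$ on every intersection of at most $r$ genes. A test of order $r$ treats $w$ and $v$ alike.

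Let $S$ contain, from each class, one gene with $v(J_g)\ge\Delta$. Then $\sum_{g\in S}w(A_g)\ge k\Delta-o(\Delta)$. Each block with $\varphi(I)<0$ contains only $o(b)$ positive values of $w$. Thus $\omega_+(S)=o(b)$ if $r=1$, and $\omega_+(S)\le12kr^2b+o(b)$ otherwise, by (7). In both cases $\mathrm{OPT}(w)\ge k\Delta/2$.

**The $p$-value.** Give the samples independent signs $v'$. Except with probability $e^{-\Omega(b)}$, each block with $\varphi(I)=-1$ has at least $b/4$ positive values. Assume this, and let $T$ be a set of $\ell\le k$ genes with $W_{v'}(T)\ge k\Delta/2$.

If $r\ge2$ and $T$ meets $s$ classes, the blocks with $|I|=2$ give
$$\omega_+(T)\ge\frac b4\Big[(k-1)(\ell-s)+\binom s2\Big]\ge\frac b4\binom\ell2 .$$
If $r=1$ and $\ell\ge2$, the block $J_{[k]}$ gives $\omega_+(T)\ge b/4$. Consequently $\sum_{g\in T}v'(A_g)\ge y_\ell\Delta$, where

* $y_\ell=k/4+\ell^2/(204r^2)$ if $r\ge2$;
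* $y_1=k/2$, and $y_\ell=k^2/3$ for $\ell\ge2$, if $r=1$.

Since $\sum_jc_T(j)^2\le2\ell d$, fact (A) bounds the probability of this inequality, for a fixed $T$, by $d^{-y_\ell^2/(4\ell)}$. For $r=1$ we have $y_\ell^2/\ell=\Omega(k^2)$. For $r\ge2$ we have $y_\ell^2/\ell=\Omega(k^{3/2}/r)$, using the first term of $y_\ell$ when $\ell\le r\sqrt k$ and the second term otherwise.

There are at most $d^{2k}$ sets $T$. For $k$ large and $c$ small, the union bound and (B) give $p\le N^{-\Omega(k^2)}$ if $r=1$, and $p\le N^{-\Omega(k^{3/2}/r)}$ if $2\le r\le c\sqrt k$. This proves the lower bounds.

Finally, take $r=2$ and list first one gene from each class. All genes have the same size, so Algorithm 1 keeps these $k$ genes. Each set $A_g\cap Z$ is then either $A_g$ or the intersection of two genes of the same class. On this matrix Algorithm 1 is thus a test of order $2$, and its threshold is $\Omega(k^{3/2})$. ∎

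### Proof of Theorem 3(b)

Let $\zeta=\min\{\varepsilon,1\}/10$ and $k=\lfloor\nu^{1/2-\zeta}\rfloor$. Split the vertices into fixed sets $V_1$ and $V_2$ of size $\nu/2+O(1)$, with $|V_2|$ odd.

The genes are the vertices of $V_1$. Each non-adjacent pair of genes shares its own block of $b=\nu^8$ samples, which receive independent signs. Each gene $g$ also has a private block $J_g$ of $d=2\nu^{12}+1$ samples. We draw the signs of $J_g$ uniformly, and reverse all of them if necessary so that $w(J_g)>0$ exactly when $g$ is adjacent to a majority of $V_2$. When no clique is planted, all signs are independent and uniform given the matrix. We pad as in the main text.

Suppose that a clique $K$ is planted, and let $K_1=K\cap V_1$. With probability $1-o(1)$, both $K_1$ and $K\cap V_2$ have at least $k/3$ vertices, and no clique in $V_1\setminus K$ has more than $3\log_2\nu$ vertices. Condition on such a $K$ and such a graph on $V_1$. For a target $v$, define
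$$M(v)=\frac1{\sqrt d}\sum_{g\in K_1}\max\{v(J_g),0\}.$$

Call $v$ *typical* if $|v(U)|\le\sqrt{k|U|}$ for every private or shared block $U$. For independent signs this fails with probability at most $2\nu^2e^{-k/2}$. The same bound holds for $w$, since reversing a block does not change the absolute value of its sum.

Let $v$ be typical and $|T|\le k$. The shared blocks contribute at most $k\nu\sqrt{kb}\le\sqrt d$ in absolute value to $\sum_{g\in T}v(A_g)$. If $T$ contains a non-adjacent pair, then $\omega_+(T)\ge b/4$, and
$$W_v(T)\le k\sqrt{kd}+\sqrt d-b/2<0 .$$
If $T$ is a clique, its genes do not overlap. Therefore
$$M(v)-1\le\mathrm{OPT}(v)/\sqrt d\le M(v)+1+3\sqrt k\log_2\nu . \tag{8}$$

For independent signs, $M(v)$ has mean $\mu|K_1|/2$, where $\mu=\mathbf E|v(J_g)|/\sqrt d=\Theta(1)$. It depends on at most $kd$ signs, each of which changes it by at most $2/\sqrt d$. By the bounded differences inequality, it exceeds its mean by $x$ with probability at most $e^{-x^2/(2k)}$.

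Each $g\in K_1$ has at least $k/3$ forced neighbours in $V_2$. It is thus adjacent to a majority of $V_2$ with probability $1/2+\Omega(k/\sqrt\nu)=1/2+\Omega(\nu^{-\zeta})$, independently for different $g$. Hence $M(w)$ has mean $\mu|K_1|/2+\Omega(k\nu^{-\zeta})$ and variance at most $k$.

As $\zeta\le1/10$, the excess $k\nu^{-\zeta}$ grows faster than $\sqrt k\ln\nu$. By Chebyshev's inequality, (8) and (B), with probability $1-o(1)$,
$$p\le(m+1)\big(e^{-\Omega(k\nu^{-2\zeta})}+2\nu^2e^{-k/2}\big).$$
Finally, $\nu\le k^3$ gives $k\nu^{-2\zeta}\ge k^{1-6\zeta}$, while $\ln N=O(\ln k)$. So $p\le N^{-k^{1-\varepsilon}}$ for large $\nu$. ∎
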